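# Sampling Dependency Trees Without Replacement in Nearly Linear Time per Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

Trained dependency parsers put most of their probability on a few trees, so it is often better to sample from them without replacement. For a sentence of $N$ words, the best published algorithm needs $O(KN^3)$ time to draw $K$ distinct trees. We give an exact algorithm that, after $O(N^4\log N)$ preprocessing, draws each tree in expected time $N\cdot\mathrm{polylog}(KN)$. It allows arbitrary non-negative weights and respects the root constraint. Since a tree has $N$ arcs, the cost per tree is optimal up to logarithmic factors. The algorithm rests on a structural theorem: the words can be ordered so that, in each of the $K$ most probable trees, every prefix has only polylogarithmically many words whose parent lies outside it.

## 1 Introduction

A graph-based parser defines a distribution over the spanning trees of a weighted directed graph. Most treebanks add the constraint that the root has exactly one child. After training, such a distribution tends to be sharply peaked, and independent samples mostly repeat one another. Sampling without replacement (SWOR) removes the repetitions by drawing each tree from among those not yet seen.

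There are two standard ways to sample a directed spanning tree. The random-walk algorithm of Wilson (1996) is often fast, but its running time depends on the weights, and it has no means of avoiding earlier samples. The ancestral algorithm of Colbourn et al. (1996) takes $O(N^3)$ time and computes exact conditional probabilities, from which the mass of earlier samples can be subtracted. Zmigrod et al. (2021) used this to obtain the first SWOR algorithm for dependency trees, with running time $O(KN^3+K^2N)$. Stanojević (2022) improved it to $O(KN^3)$ using the trie of Shi et al. (2020) or the stochastic beam search of Kool et al. (2019).

Each tree thus still costs $N^3$ operations, although it has only $N$ arcs. Faster algorithms are known for neighboring problems. The $K$ best trees can be listed in $O(N^2)$ time each (Camerini et al., 1980). On undirected graphs, approximate samples *with* replacement take $\tilde O(N)$ time each after preprocessing (Anari et al., 2022). Neither result gives SWOR, which must behave like $K$-best decoding on peaked distributions and like independent sampling on flat ones.

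In this paper, we show that exact SWOR takes expected time

$$O(N^4\log N)+KN\cdot\mathrm{polylog}(KN)$$

for all weights (Theorem 3).

Ancestral sampling is slow because conditioning on many arcs is a high-rank change to the Laplacian. We find an order of the words in which the rank stays small for every tree likely to be drawn twice (§3). Small rank makes both counting and sampling cheap (§4). We subtract the mass of these trees exactly, and all other repetitions are rare enough to reject (§5). The closest structural result we know is that of Gawrychowski and Knapik (2026), who show that an unweighted graph with few spanning trees consists essentially of a few bidirected chains. Our theorem instead concerns the heaviest trees of an arbitrary weighted graph.

## 2 Distributions over Trees

The nodes are the **root** $0$ and the **words** $1,\dots,N$, with $N\ge2$. An arc $z\to u$ says that word $z$ takes $u$ as its parent, and it has weight $w(z,u)\ge0$. This reverses the usual drawing, so that paths lead toward the root. A **tree** $t$ gives every word a parent $t(z)$ and has no cycle. Its weight $w(t)$ is the product of its arc weights. A tree is **valid** if it has positive weight and the root has exactly one child.

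Let $K$ be at most the number of valid trees. SWOR outputs valid trees $t_1,\dots,t_K$ such that

$$p(t_i=t\mid t_1,\dots,t_{i-1})\;\propto\; w(t)\cdot\mathbf 1[t\notin\{t_1,\dots,t_{i-1}\}].\tag{1}$$

As in the earlier SWOR algorithms, an arithmetic operation, a comparison, or a coin flip with a computed bias takes unit time.

We first absorb validity into the weights, following the reweighting idea of Stanojević and Cohen (2021).

**Lemma 1.** *We can make all arc weights positive so that the valid trees keep their relative weights, and the invalid trees together weigh less than any one valid tree.*

*Proof.* Scale the largest weight to $1$, let $\alpha$ be the smallest positive weight, and let $\eta=\alpha^N/(N+1)^N$. Replace each zero weight by $\eta$, and then multiply the weight of each arc into the root by $\eta$. A valid tree now weighs $\eta$ times its old weight, which is at least $\eta\alpha^N$. Each invalid tree weighs at most $\eta^2$, and there are $(N+1)^{N-1}$ trees in all. ∎

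From now on $w$ denotes the new weights, while "valid" keeps its original meaning. Omitting the multiplication gives the same result for unconstrained spanning trees.

A tree $t$ is **top** if fewer than $2K$ trees, itself included, weigh at least $w(t)$. Once the words are numbered in some order, the **width** of $t$ is

$$\max_j\ \bigl|\{z\le j: t(z)>j\}\bigr|.$$

Throughout, we set

$$k=\lceil\log_2(2K+1)\rceil,\qquad D=\lfloor\log_2(N+1)\rfloor,\qquad L=3k^2(D+4)^5 .$$

## 3 Ordering the Words

In this section, we find an order in which every top tree has width at most $L$. If $N\le2k$, any order works, so we assume $N>2k$.

We use the costs $c=-\log w$. This is only for readability. The construction compares small integer combinations of costs, which it can do by multiplying weights.

### 3.1 Levels and Clusters

Add an auxiliary arc of cost $0$ from the root to each word. Let $\phi(z)$ be the least cost of a spanning tree rooted at node $z$. The **level** of an arc is

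$$\lambda(z\to u)=c(z,u)+\phi(z).$$

Trees rooted at $0$ use no auxiliary arc, and their total level differs from their cost by a constant. The potential $\phi$ comes from Freidlin and Wentzell (1984). The resulting structure is closely related to max-balancing (Schneider and Schneider, 1991) and to the contractions of Edmonds (1967).

**Lemma 2.** *Every arc $e$ lies on a directed cycle whose arcs have level at most $\lambda(e)$.*

*Proof.* Add $e=z\to u$ to a cheapest tree rooted at $z$. The result has cost $\lambda(e)$ and a single cycle, which contains $e$. Deleting an arc $e'=z'\to u'$ of this cycle leaves a tree rooted at $z'$. Hence $\phi(z')\le\lambda(e)-c(e')$. ∎

An **$r$-cluster** is a connected component of the arcs of level at most $r$. By Lemma 2, these arcs make it strongly connected. Let $n(r)$ be the number of $r$-clusters.

Let $F$ be a tree rooted at $0$ on a subset $U$ of the nodes. Its **greedy completion** repeatedly adds a lowest-level arc from an unattached word to an attached node.

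**Lemma 3.** *For every $r$, the greedy completion adds exactly one arc of level above $r$ for each $r$-cluster disjoint from $U$. It adds no arc that leaves an $r$-cluster meeting $U$. It is a cheapest tree containing $F$.*

*Proof.* Suppose an arc $z\to u$ of level above $r$ is added. At that moment no $r$-cluster is partly attached, since strong connectivity would then supply a lower arc. So $z$ is the first node of its $r$-cluster to be attached. Any arc leaving an $r$-cluster has level above $r$, which gives the second claim.

Every tree containing $F$ must leave each $r$-cluster disjoint from $U$. So, for all $r$ at once, the greedy completion has the fewest possible new arcs of level above $r$. This gives the other two claims. ∎

The same argument applies inside a cluster that avoids the root, starting from any of its nodes. Thus the least total level of a spanning tree of such a cluster does not depend on where that tree is rooted.

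Let $m$ be the greedy completion of the root alone, and let $\ell(z)$ be the level of the arc $z\to m(z)$. Since $m$ has $n(r)-1$ arcs of level above $r$, deleting them splits $m$ into exactly the $r$-clusters. In particular,

$$\lambda(z\to u)\ \ge\ \text{the level of every arc on the undirected path between $z$ and $u$ in $m$.}\tag{2}$$

For a tree $t$, let $X_t(r)$ be its number of arcs of level above $r$, minus $n(r)-1$. Then $X_t(r)\ge0$ and

$$c(t)-c(m)=\int X_t(r)\,dr.\tag{3}$$

An $r$-cluster is **regular** for $t$ if it avoids the root and exactly one arc of $t$ leaves it. Every $r$-cluster avoiding the root is left at least once, so two bounds follow:

- At most $X_t(r)+1$ arcs of $t$ with level above $r$ start in any one $r$-cluster.
- At most $2X_t(r)$ arcs of $t$ leave irregular $r$-clusters.

### 3.2 Two Properties of Top Trees

Two arcs of a tree are **incomparable** if neither lies on the path from the other to the root.

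**Lemma 4.** *A top tree has fewer than $k$ pairwise incomparable arcs leaving any one cluster.*

*Proof.* Suppose $e_1,\dots,e_k$ are such arcs of $t$. For each nonempty $I\subseteq\{1,\dots,k\}$, take the paths of $t$ that start with an arc $e_i$, $i\in I$, and end at the root. Complete their union greedily. By Lemma 3, the result costs at most $c(t)$ and contains $e_i$ exactly when $i\in I$. This gives $2^k-1\ge2K$ distinct trees, so $t$ is not top. ∎

Contracting the $r$-clusters turns $m$ into a tree $m/r$. An arc between two different $r$-clusters is a **back** arc if it leads to a descendant in $m/r$. It is a **forward** arc if it is neither a back arc nor an arc of $m$.

The **gap** of a cluster is the least level of a forward arc leaving it, minus the level of the arc of $m$ leaving it. The gap is infinite if there is no such forward arc, and it is non-negative by (2). Define

$$\Delta=\min_r\ (\text{the $2k$-th smallest gap among the $r$-clusters}).$$

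This is finite, because when all clusters are singletons, all but at most one word has a forward arc. For every $r$, fewer than $2k$ of the $r$-clusters have gap below $\Delta$.

**Lemma 5.** *Every top tree satisfies $c(t)-c(m)<k\Delta$.*

*Proof.* Take $r$ and $2k$ clusters of gap at most $\Delta$, each with its lowest forward arc. Each of these arcs points to an earlier cluster in the left-to-right preorder of $m/r$ or in the right-to-left preorder. So $k$ of them point to earlier clusters in the same preorder, as all arcs of $m/r$ do.

Any subset of these $k$ arcs can therefore replace the corresponding arcs of $m/r$ without creating a cycle. Inside each affected cluster, use a spanning tree of least total level rooted where the new arc starts. This leaves the total level inside the cluster unchanged. We obtain $2^k>2K$ trees of cost at most $c(m)+k\Delta$. ∎

If $\Delta=0$ there are no top trees, so we assume $\Delta>0$.

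### 3.3 The Order

We use the heavy-path decomposition of $m$ (Sleator and Tarjan, 1983). One child of each internal node, with a largest subtree, is heavy, and the other children are light. Let $d(z)\le D$ count the light nodes on the path from $z$ to the root, including $z$. A node and one of its ancestors lie on the same heavy path exactly when their values of $d$ agree.

Set $\varepsilon=\Delta/(D+2)$, and give the arc $z\to m(z)$ the **priority**

$$\ell(z)-\varepsilon\, d(z).$$

Start from singletons and merge along the arcs of $m$ in increasing order of priority. Among equal priorities, arcs farther from the root go first. Every set that arises in this process is a **block**.

**Lemma 6.** *At most $3k^2(D+4)^4$ arcs of a top tree $t$ leave any block $A$.*

*Proof.* This is clear for singletons. Otherwise, let $a$ be the node of $A$ nearest the root in $m$. Let $s$ be the priority of the merge that formed $A$, and put $s_j=s+j\varepsilon$. An arc $z\to m(z)$ inside $A$ has $\ell(z)\le s_{d(z)}$. One with exactly one end in $A$ has $\ell(z)\ge s_{d(z)}\ge s$.

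Let $M=k(D+2)$. By (3) and Lemma 5, $\int X_t<M\varepsilon$. So we can choose levels

$$r_-\in[s-\varepsilon,s),\qquad r_j\in[s_j,s_{j+1})\quad(0\le j\le D)$$

at each of which $X_t<M$. Call the $r_-$-clusters **atoms**. The words forward, back and regular will refer to atoms. Each atom lies inside $A$ or is disjoint from it. Let $C_j$ be the $r_j$-cluster containing $a$, and note that $A\subseteq C_D$.

*Step 1: Special arcs.* Call an arc of $t$ **special** if one of the following holds.

1. For some $j$, it starts in $C_j$ and has level above $r_j$. There are at most $(D+1)M$ such arcs.
2. It leaves an irregular atom. There are at most $2M$ such arcs.
3. It is a forward arc of level at most $r_D$ that leaves a regular atom. That atom has gap below $r_D-r_-<\Delta$, so there are fewer than $2k$ such arcs.

The number $S$ of special arcs therefore satisfies $S+1\le k(D+4)^2$.

A non-special arc that starts in $C_D$ ends in $C_D$. If it leaves its atom, then that atom is regular, and the arc is either an arc of $m$ or a back arc. Hence every arc of $t$ leaving $A$ is special, or is $a\to m(a)$, or is a non-special back arc. We call arcs of the last kind **descents**, and it remains to count them.

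*Step 2: The shape of a descent.* Let $e=z\to u$ be a descent, and let $Z$ be the atom of $z$. Follow $m$ upward from $u$. This path enters $A$ through an arc $x\to m(x)$ and enters $Z$ at a node $y$. Call $j=d(y)$ the **rank** of $e$.

In $m$, the arcs between $z$ and $y$ have level at most $r_-$, and those between $y$ and $a$ have level at most $s_j$. Hence $z\in C_j$. Since $e$ is not special, (2) gives

$$s_{d(x)}\le\ell(x)\le\lambda(e)\le r_j<s_{j+1}.$$

As $y$ is an ancestor of $x$, we conclude that $d(x)=j$.

*Step 3: Incomparable descents.* If $\ell(x)>s_j$, then $e$ leaves the $s_j$-cluster of $a$.

If $\ell(x)=s_j$, then the arc of $x$ has priority $s$. The arcs between $y$ and $a$ were merged before it, although they are nearer the root. By the tie rule their priorities are below $s$, so their levels are below $s_j$. Then $e$ leaves the $r$-cluster of $a$ for $r$ just below $s_j$.

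Every descent thus leaves one of $2(D+1)$ fixed clusters. By Lemma 4, at most $2(D+1)k$ descents are pairwise incomparable.

*Step 4: Descents on one path.* Consider a path in $t$ that begins with a descent and contains no special arc. It stays in $C_D$ and moves between atoms only by back arcs and arcs of $m$. We claim that it contains at most $D+2$ descents.

Let $e$ be one of them, with $Z,x,y,j$ as in Step 2. Let $y'$ be the child of $y$ in $m$ whose subtree contains $x$, so that $d(y')=j$. The subtrees of $m$ at $y'$ and at $x$ are unions of atoms. Our path can leave either subtree only through the arc of $m$ at its top.

The path cannot return to $Z$ after $e$, because $e$ is the only arc of $t$ leaving $Z$ and $t$ has no cycle. It therefore stays in the subtree of $y'$, and the next descent $e'$ has rank at least $j$.

Suppose $e'$ has rank exactly $j$. By Step 2, its counterpart $x'$ of $x$ lies on the heavy path of $y'$, as $x$ does. A heavy path has at most one node outside $A$ whose parent is in $A$, so $x'=x$. The path has already used $x\to m(x)$ to get back to $A$ between $e$ and $e'$, and it cannot use this arc twice. So $e'$ is its last descent. Thus ranks increase strictly, except possibly at the last descent, which proves the claim.

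*Step 5: The total.* By Step 4, a path from a word to the root contains at most $(S+1)(D+2)$ descents. The descents with no other descent below them in $t$ are pairwise incomparable, and their paths to the root cover all descents. By Step 3, there are at most

$$2(D+1)k\,(S+1)(D+2)\le2k^2(D+4)^4$$

descents. Adding $S+1$ completes the proof. ∎

**Theorem 1.** *There is an order of the words in which every top tree has width at most $L$. Furthermore, it can be computed in $O(N^3)$ time.*

*Proof.* List the nodes recursively, always listing the larger of two merged blocks first. The prefix ending at a node $v$ consists of $v$ and one further block for each merge in which $v$'s block is listed second. Such a merge at least doubles the size of $v$'s block, so the prefix is a union of at most $D+1$ blocks. By Lemma 6, at most $L$ arcs of a top tree leave it. Removing the root from the list gives the order.

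The potential $\phi$ needs $N+1$ minimum spanning tree computations, each taking $O(N^2)$ time (Tarjan, 1977). There are at most $N+1$ distinct partitions into clusters, and the gaps for each take $O(N^2)$ time. The remaining steps are cheaper. ∎

The width must depend on $K$. If $(N+1)^{N-1}<2K$, then every tree is top, and attaching all other words to the last word gives width $N-1$. So a width of $\Omega(\log K/\log\log K)$ is sometimes necessary.

## 4 Counting and Sampling with Pins

Let $H$ be a graph on the nodes $0,\dots,n$, with $n\le N$, in which every word has an arc of positive weight to the root. To **pin** a word $z$ to a **target** $y$ is to replace all arcs out of $z$ by a single arc $z\to y$ of weight $1$. In this section, we show that one preprocessing of $H$ serves every small set of pins.

### 4.1 Counting

Row $z$ of the Laplacian $\mathbf L$ is $\sum_u w(z,u)(\mathbf e_z-\mathbf e_u)$, where $\mathbf e_0=\mathbf 0$. By the matrix–tree theorem (Tutte, 1984), $\det\mathbf L$ is the total weight of the trees of $H$, which is positive.

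**Lemma 7.** *Given $\det\mathbf L$ and $\mathbf L^{-1}$, the total weight of the trees under $q\ge1$ pins can be computed in $O(q^3)$ time. After $O(N^2)$ further preprocessing, the same holds if one of the pins is replaced by restricting the parent of word $n$ to an interval of nodes.*

*Proof.* Replacing the rows $z\in R$ of $\mathbf L$ by vectors $\mathbf b_z$ multiplies its determinant by

$$\det\bigl[(\mathbf b_z\mathbf L^{-1})_{z'}\bigr]_{z,z'\in R}.$$

For a pin, $\mathbf b_z=\mathbf e_z-\mathbf e_y$, so each entry takes constant time. For an interval, the entries are differences of prefix sums over $u$ of the vectors $w(n,u)(\mathbf e_n-\mathbf e_u)\mathbf L^{-1}$, which we tabulate. ∎

### 4.2 Sampling

We sample by undoing the elimination of words, one word at a time. Elimination is the star–mesh transformation, which Fomin et al. (2016) used to count directed trees. It also underlies the Schur-complement samplers of Colbourn et al. (1996) and Durfee et al. (2017).

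Normalize the weights out of each word, obtaining a Markov chain that is absorbed at the root. This does not change the distribution over trees. Draw a uniformly random order $v_1,\dots,v_n$ of the words, and let $B_i=\{0,v_1,\dots,v_i\}$.

Let $T_i(a,b)$ be the total probability of the walks from word $a$ to node $b$ that have at least one step and no interior node in $B_i$. Then $T_n$ is the transition matrix, and

$$T_{i-1}(a,b)=T_i(a,b)+\frac{T_i(a,v_i)\,T_i(v_i,b)}{1-T_i(v_i,v_i)}.\tag{4}$$

We store all the $T_i$, together with the prefix sums of their rows in the order $0,v_1,\dots,v_n$. This takes $O(N^3)$ time.

Now suppose we are given $q$ pins. Let $Y$ be the set of pinned words and their targets. Define $Q_i$ like $T_i$, but with $B_i\cup Y$ in place of $B_i$, and put $Y'=Y\setminus B_i$. Splitting a walk at its first interior visit to $Y'$ gives

$$T_i=Q_i+Q_i(\cdot,Y')\,T_i(Y',\cdot).$$

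On $Y'\times Y'$ this says $(I-Q_i)(I+T_i)=I$, so $I+T_i(Y',Y')$ is invertible and

$$Q_i=T_i-T_i(\cdot,Y')\bigl(I+T_i(Y',Y')\bigr)^{-1}T_i(Y',\cdot).$$

After one $O(q^3)$ linear solve for a row of $Q_i$, any entry or prefix sum of that row takes $O(q)$ time.

For each pinned word, overwrite its row of $Q_i$ by a point mass on its target. Let $H_i$ be the graph on $B_i\cup Y$ with arc weights $Q_i$. Then $H_n$ is the pinned graph, and $H_0$ has at most $2q+1$ nodes.

If $v=v_i$ lies in $Y$, then $H_i=H_{i-1}$. Otherwise

$$h(b)=\frac{Q_i(v,b)}{1-Q_i(v,v)}$$

is a probability distribution on the nodes of $H_{i-1}$. As in (4),

$$Q_{i-1}(a,b)=Q_i(a,b)+Q_i(a,v)\,h(b).\tag{5}$$

We extend a tree of $H_{i-1}$ to a tree of $H_i$ as follows.

1. Mark each arc $a\to b$ independently with probability $Q_i(a,v)h(b)/Q_{i-1}(a,b)$. Let $J$ be the set of words whose arcs are marked.
2. Cut the marked arcs. This leaves a forest $\Phi$, with a component $\Phi_0$ at the root and a component $\Phi_a$ at each $a\in J$.
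3. If $J$ is empty, draw the parent of $v$ from $h$. Otherwise, take the smallest $a\in J$ whose old parent lies in $\Phi_0$, and give $v$ that parent.
4. Attach every word of $J$ to $v$.

**Lemma 8.** *If the tree of $H_{i-1}$ is drawn in proportion to its weight, then so is the resulting tree of $H_i$.*

*Proof.* Fix $\Phi$ and $J$, and write $b_a$ for the old parent of $a\in J$. By (5), a marked tree has probability proportional to

$$\prod_{(a\to b)\in\Phi}Q_i(a,b)\ \prod_{a\in J}Q_i(a,v)\ \prod_{a\in J}h(b_a).$$

Suppose $J$ is nonempty. Whether the parents $b_a$ form a tree depends only on which components contain them, and so does the choice of $a$ in step 3. Hence, given $\Phi$ and $J$, the parent of $v$ has the distribution $h$ conditioned on $\Phi_0$.

Put $x_a=h(\Phi_a)$ for $a\in J\cup\{0\}$. Summing the last product over all admissible parents gives a sum over the trees on $J\cup\{0\}$ rooted at $0$. By the weighted form of Cayley's formula, it equals

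$$\sum_{\text{trees}}\ \prod_{a\in J}x_{\mathrm{parent}(a)}=x_0\Bigl(x_0+\sum_{a\in J}x_a\Bigr)^{|J|-1}=x_0 .$$

So the outcome in which $v$ takes parent $b\in\Phi_0$ has probability proportional to

$$h(b)\prod_{(a\to b')\in\Phi}Q_i(a,b')\prod_{a\in J}Q_i(a,v).$$

This also holds when $J$ is empty. It is the weight of the new tree divided by $1-Q_i(v,v)$. Each tree of $H_i$ arises from exactly one triple $(\Phi,J,b)$. ∎

The calculation also shows that the total tree weights of $H_i$ and $H_{i-1}$ differ by a positive factor.

**Theorem 2.** *After $O(N^3)$ randomized preprocessing of $H$, given $q\ge1$ pins that admit a tree of positive weight, we can draw a tree of the pinned graph exactly in proportion to its weight. This holds for every outcome of the preprocessing. Furthermore, if the pins are independent of the preprocessing, the expected time is $O(Nq^3\log^2N)$.*

*Proof.* Draw a tree of $H_0$ in $O(q^3)$ time with the weighted version of Colbourn's algorithm (Zmigrod et al., 2021). Then apply Lemma 8 for $i=1,\dots,n$.

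We do not examine every arc at every step. By (5), an arc $a\to b$ created at step $i$ stays unmarked through step $i'$ with probability $Q_{i'}(a,b)/Q_i(a,b)$. When an arc is created, we draw the step at which it will be marked, if any, by binary search. We draw from $h$ by binary search on prefix sums, treating the nodes of $Y'$ separately.

We store the forest in dynamic trees, which support linking, cutting and finding roots in $O(\log N)$ amortized time (Sleator and Tarjan, 1983). Each step and each mark therefore costs $O(q^3\log N)$.

We count marks by backward analysis (Seidel, 1993). The marks at step $i$ correspond to the children of $v_i$ in the tree of $H_i$. The distribution of that tree depends on the order only through the set $B_i$. Given $B_i$, the word $v_i$ is uniform among $i$ words, and the tree has at most $i+2q$ arcs. So the expected number of marks is at most $\sum_i(1+2q/i)=O(N\log N)$. ∎

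## 5 Sampling Without Replacement

Number the words as in Theorem 1. Call a tree **narrow** if its width is at most $L$, and **wide** otherwise.

### 5.1 Revealing a Tree

For each $j$, draw a uniformly random order $\sigma_j$ of the words $1,\dots,j-1$. Let $G_{j,i}$ be the graph on the nodes $0,\dots,j$ after deleting the arcs into $j$ from the first $i$ words of $\sigma_j$. The **checkpoints** of $\sigma_j$ are the positions $1,2,4,\dots$ below $j-1$, together with position $j-1$. They divide $\sigma_j$ into **segments**.

We reveal a tree by yes/no questions, in stages $j=N,\dots,1$. At the start of stage $j$, every arc with an end above $j$ is known. Each word $z\le j$ whose parent is above $j$ is pinned to the next node in $\{0,\dots,j\}$ on its path to the root. Stage $j$ has three steps.

1. If $j$ is not pinned, find its parent by binary search and pin $j$ to it.
2. Go through the segments of $\sigma_j$. In each segment, repeatedly ask whether another child of $j$ remains. If so, find the first one by binary search and pin it to $j$. At each checkpoint, **stop** if more than $L$ words other than $j$ are pinned.
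3. Redirect every pin with target $j$ to the target of $j$, and remove $j$.

Each word is found as a child at most once, so there are $O(N\log N)$ questions in all. The questions form a binary decision tree. The **mass** of one of its nodes is the total weight of the trees that agree with the answers so far.

**Lemma 9.** *The following hold.*

1. *The process stops early exactly for wide trees. A narrow tree is revealed completely.*
2. *Given the inverse Laplacians of the $G_{j,i}$ and the other data of Lemma 7, the mass of each answer can be computed in $O((q+1)^3)$ time, where $q$ is the current number of pins.*
3. *For any fixed tree, the probability over the $\sigma_j$ that there are ever more than $5L+1$ pins is at most $N^{-10}$.*

*Proof.* (1) At a checkpoint of stage $j$, the pinned words other than $j$ are words below $j$ whose parents are at least $j$. At the last checkpoint, they are all such words. The claim follows from the definition of width.

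(2) Suppose that all children of $j$ among the first $i$ words of $\sigma_j$ have been found. The unknown arcs complete the known ones to a tree exactly when they form a tree with the pins. So the mass is the product of the known arc weights, times the total tree weight of the pinned graph $G_{j,i}$.

With the same pins, the event that the next child lies in positions $(i_1,i_2]$ has mass equal to the difference of these quantities at $i_1$ and $i_2$. The questions in step 1 restrict the parent of $j$ in $G_{j,0}$ to an interval. Lemma 7 applies in each case.

(3) At the start of a segment there are at most $L+1$ pins, and the first segment has only one position. Consider a later segment $(i,i']$, for which $i\ge i'/2$. To exceed $5L+1$ pins there, the first $i'$ positions must hold $g>4L$ children of $j$, while the first $i$ positions hold at most $L$.

Given $g$, the latter count is hypergeometric with mean at least $g/2$. By Hoeffding (1963), it is at most $g/4$ with probability at most $e^{-g/8}\le e^{-L/2}$. There are at most $N^2$ segments, and $L\ge24\ln N$. ∎

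### 5.2 The Algorithm

Following Shi et al. (2020), we keep the visited part of the decision tree in a trie. Each node $\nu$ stores $\mathrm{used}(\nu)$, the total weight of the *narrow* outputs whose answers pass through it. This is zero at nodes not yet visited.

```
def swor(w, K):
    reweight (Lemma 1) and order the words (Theorem 1)
    draw the orders σ_j; prepare Lemma 7 for every G_{j,i}
    prepare Theorem 2 for every G_{j,i} with i a checkpoint
    while fewer than K trees have been output:
        ν ← the start of the decision tree
        while ν is not a leaf:
            ν ← a child ν' of ν, with probability ∝ mass(ν') − used(ν')
        if ν is a stop at checkpoint i of stage j:
            t ← the known arcs, completed by Theorem 2 on the pinned G_{j,i}
        else:
            t ← the revealed tree
        if t is valid and has not been output:
            output t
            if t is narrow: add w(t) to used(·) along its path
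```

We call each $t$ formed in the main loop a **proposal**.

**Theorem 3.** *For any non-negative weights and any $K$ up to the number of valid trees, `swor` outputs $K$ dependency trees with exactly the distribution (1). Furthermore, after $O(N^4\log N)$ preprocessing, each tree takes expected time*

$$O(NL^3\log^2N)=N\cdot\mathrm{polylog}(KN).$$

*Proof.* *Correctness.* The branching probabilities telescope, so a leaf $\nu$ is reached with probability proportional to $\mathrm{mass}(\nu)-\mathrm{used}(\nu)$. A stop contains only wide trees, so nothing is subtracted there. Theorem 2 then chooses among its trees in proportion to weight.

Hence a proposal is distributed in proportion to $w$ over all trees other than the narrow outputs. Conditioning on its being valid and new gives (1).

*Number of proposals.* Let $W$ be the total weight of the valid trees not yet output. A rejected proposal is either invalid or a wide output. By Lemma 1, the invalid trees weigh less than $W$ in total.

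If there are wide outputs, let $t^*$ be the heaviest. By Theorem 1 it is not top, so at least $2K$ trees weigh at least $w(t^*)$. They are all valid by Lemma 1, and more than $K$ of them have not been output. Thus $W>Kw(t^*)$, which exceeds the total weight of the wide outputs.

Each proposal is therefore accepted with probability at least $1/3$.

*Time per proposal.* Given the earlier proposals, the distribution of the next one does not depend on the orders $\sigma_j$ or on the orders drawn in Theorem 2. So the sequence of proposals is independent of all these orders. Likewise, the stop that is reached, and hence its set of pins, is independent of the orders drawn in Theorem 2.

We may therefore apply Lemma 9(3) and the time bound of Theorem 2. With at most $5L+1$ pins, the questions cost $O(NL^3\log N)$ and the completion costs $O(NL^3\log^2N)$ in expectation. With probability at most $N^{-10}$ there are more pins, and the expected cost is then $O(N^4\log^2N)$. Testing whether $t$ is new takes $O(N\log N)$ time in a separate trie of outputs.

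*Preprocessing.* The Laplacians of $G_{j,i}$ and $G_{j,i+1}$ differ in one row. One inversion for each $j$, followed by $O(N^2)$-time Sherman–Morrison and determinant updates, gives all the data of Lemma 7 in $O(N^4)$ time. There are $O(N\log N)$ checkpoint graphs, and Theorem 2 needs $O(N^3)$ time for each. ∎

The cost per tree is optimal up to the polylogarithmic factor, since writing a tree takes $\Omega(N)$ time. A compressed output format would not help in the worst case. With equal weights and $K\le N^{N-1}/2$, each new tree carries $\Omega(N\log N)$ bits of entropy.

## 6 Conclusion

We showed that, after polynomial preprocessing, dependency trees can be sampled exactly without replacement in time nearly proportional to their size. The reason is that the most probable trees of any weighted graph have small width in a common word order.

The result is asymptotic, and we have not tested it experimentally. The logarithmic exponents are large, and our bound improves on $O(KN^3)$ only when $K$ exceeds about $N\log N$. Like earlier SWOR algorithms for trees, ours assumes exact arithmetic. It remains open how far the preprocessing can be reduced, and whether the width in Theorem 1 can be brought down to $O(\log KN)$.
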